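\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HH}{\mathcal H}
\newcommand{\Sc}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\sv}{\mathbf s}
\newcommand{\supp}{\operatorname{supp}}
\title{Sharper external information bounds for the\\ two-overlapping-rectangles function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $B(f)$ be the prior-free external information complexity of $f$ for
private-coin protocols that never err on any input. For the $3\times3$
two-overlapping-rectangles function $F$, Wunderlich proved
$2.121266\ldots\le B(F)<2.130998318$, using a protocol with more than three
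million nodes for the upper bound. We prove $B(F)<2.1307$. Our protocol is a
nested system of buzzers, specified by a table of $22$ rows and evaluated by
closed formulas. We also prove $B(F^{\times t})>2.08\,t$ for every $t\ge1$,
where the previous rate was $2.021991\ldots$. The same lower bound follows
for expected zero-error communication. It rests on a coupling inequality that
tensorizes under correlated priors. We do not improve the one-copy lower bound.
\end{abstract}

\section{Basic notions and notation}
\label{sec:model}
We use the model of \cite{W}. Alice and Bob hold inputs from finite sets and
toss private coins. A protocol for $f$ is \emph{fully correct} if, on each
input, it almost surely halts with a transcript that determines the value of
$f$. Inputs of prior probability zero are not exempt.

Entropy, relative entropy and mutual information are in nats. The complexities
$b_\mu$, $B$ and $R_0^{\rm pub}$ are in bits. For nonnegative weights
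$w=(w_z)$ with sum $m$, put
\[
 \HH(w)=\sum_z w_z\ln\frac m{w_z},\qquad
 h(x)=\HH(1,x)=(1+x)\ln(1+x)-x\ln x.
\]
A logarithmic term with coefficient zero is read as zero, and
$[x]_+=\max\{x,0\}$.

\subsection{Information and communication}
Let $XY\sim\mu$ and let $T$ be the transcript. With infima over fully correct
protocols, define
\[
 b_\mu(f)=\inf\frac{I(XY;T)}{\ln2},\qquad
 B(f)=\max_\mu b_\mu(f),\qquad
 \mathcal I_\mu(f)=\inf\bigl[I(X;T\mid Y)+I(Y;T\mid X)\bigr].
\]
The last quantity is the internal information complexity. The function
$f^{\times t}$ returns all values of $f$ on $t$ input pairs. We write
$R_0^{\rm pub}(f)$ for the infimum of the worst-input expected length of fully
correct public-coin protocols. Two standard inequalities are
\cite[Section~8.1]{W}
\begin{equation}
\label{eq:standard}
 B(f)\le R_0^{\rm pub}(f),\qquad B(f^{\times t})\le tB(f).
\end{equation}

\subsection{The function and its likelihood states}
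The two-overlapping-rectangles function is
\[
 F=\begin{pmatrix}0&1&1\\1&1&1\\1&1&0\end{pmatrix}.
\]
Label the rows $+,0,-$ and the columns $-,0,+$. The \emph{zero inputs} are then
$(+,-)$ and $(-,+)$. The others are the two \emph{cross} inputs $(+,+),(-,-)$,
the four \emph{adjacent} inputs $(0,\pm),(\pm,0)$, and the \emph{center}
$(0,0)$. Exchanging the players and reversing all signs generate a symmetry
group of $F$, whose orbits are these four classes.

A \emph{state} is a pair $(r,c)$ of vectors in $\R_{\ge0}^3$. Both vectors are
always written in the order $(+,0,-)$. Alice \emph{splits} $r=r'+r''$ by sending
a bit that, on input $i$, leads to $(r',c)$ with probability $r'_i/r_i$ and
otherwise to $(r'',c)$. Bob splits $c$ in the same way. A state is
\emph{terminal} if $F$ is constant on $\supp r\times\supp c$.

If $v$ is a positive vector, a finite tree of splits with root $(v,v)$ and
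terminal leaves is a fully correct protocol. On input $(i,j)$ it reaches a leaf
with state $(r,c)$ with probability $r_ic_j/(v_iv_j)$. Conversely, every fully
correct protocol defines a tree of this kind, possibly infinite.

\section{Results and related work}
Up to permutations and complementation, $F$ is the only Boolean $3\times3$
matrix whose complexity $B$ is not known exactly. The best previous estimates
are due to Wunderlich \cite[Theorem~2.1 and Section~8]{W}:
\[
 L_*=2.121266\ldots\le B(F)<2.130998318,\qquad
 B(F^{\times t})\ge2.021991\ldots\,t.
\]
We lower the upper endpoint and raise the rate.

\begin{theorem}[One copy]
\label{thm:upper}
For fully correct private-coin protocols, $B(F)<2.1307$.
\end{theorem}

\begin{theorem}[Repeated evaluation]
\label{thm:repeated}
For every integer $t\ge1$,
\[
 2.08\,t<B(F^{\times t})<2.1307\,t,\qquad
 R_0^{\rm pub}(F^{\times t})>2.08\,t.
\]
\end{theorem}

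\subsection{Related literature}
Buzzer protocols, in which both players send rare signals in continuous time,
were introduced for AND by Braverman, Garg, Pankratov and Weinstein
\cite{BGPW}; see also \cite{FHLY}. Ma and Ishwar developed related
infinite-message schemes in source coding \cite{MI11,MI13}. The continuations in
Section~\ref{sec:buzzers} are buzzers in this sense. Lower bounds by separately
concave potentials come from the same line of work.

From \cite{W} we take the use of likelihood states for $F$, the six-point
priors, the separate treatment of the two zero inputs, and the control of all
priors by one reference measure. The upper bound there is certified by a stored
protocol with $3{,}278{,}123$ nodes. The repeated-task bound there combines a
product prior with the additivity of internal information \cite{Br}.

For general fixed priors, external information does not obey a direct-sum
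theorem \cite{KMSY,BM}. Section~\ref{sec:repeated} identifies a part of the
difference between external and internal information that survives repetition.
That step uses only the factorization of transcript probabilities, the property
isolated by the pseudotranscripts of \cite{PP}. Our potential contains
$[a]_+[b]_+$, a standard test function for separate convexity; see \cite{MP}.

\subsection{Contribution and limitations}
In our protocol a signal announces a probable sign. The main signals leave a
relative likelihood of a few percent on the opposite sign. The receiver answers
with a second buzzer, and a third buzzer disposes of the small leftover
likelihood. The nested costs have closed forms, so Theorem~\ref{thm:upper}
reduces to evaluating logarithms of rational numbers.
Appendix~\ref{app:table} records this evaluation, which is ordinary decimal
arithmetic and has not been formally verified.

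The one-copy gain is about three percent of the previous interval. The endpoint
$L_*$ is unchanged, and the exact value remains open. The interval for the
asymptotic rate is more than halved. The lower bounds in
Theorem~\ref{thm:repeated} improve on \cite{W} for every $t\ge2$. Neither theorem
uses the computer certificates of \cite{W}.

\paragraph{Organization.}
Section~\ref{sec:scores} reduces the upper bound to three additive scores.
Section~\ref{sec:buzzers} computes these scores for the buzzers, and
Section~\ref{sec:upper} assembles the protocol. Section~\ref{sec:repeated}
treats repeated evaluation. The appendices contain the parameter table and one
elementary inequality.

\section{A reduction to three additive scores}
\label{sec:scores}
At a terminal state $(r,c)$, let $w$ consist of the six weights $r_ic_j$ of the
cross and adjacent inputs. Their sum $m$ is the \emph{mass} of the state.
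A \emph{completion} of a state is a finite tree of splits whose leaves are
terminal and satisfy
\begin{equation}
\label{eq:center}
 2r_0c_0\le m.
\end{equation}
Leaves at which both cross weights vanish may be \emph{marked}. The
\emph{score} of a completion is the triple
\[
 (E,K,M)=\Bigl(\sum_{\text{leaves}}\HH(w),\quad
 \sum_{\text{leaves}}\ \sum_{z\text{ cross}}w_z\ln\frac m{w_z},\quad
 \sum_{\text{marked leaves}}m\Bigr).
\]
Let $\Sc(r,c)\subseteq\R^3$ be the closure of the set of scores of completions
of $(r,c)$. A state containing a zero vector has score zero.

The sets $\Sc(r,c)$ are invariant under the symmetries of $F$ and positively
homogeneous in each vector. Splitting gives
$\Sc(r',c)+\Sc(r'',c)\subseteq\Sc(r'+r'',c)$, and likewise for Bob.

\begin{lemma}[Uniform bound from one score]
\label{lem:radius}
Let $\sv=(1,\,1.2,\,1)$ and $(E,K,M)\in\Sc(\sv,\sv)$. Suppose that
$\theta\ge25/72$ and $\lambda\ge0$ satisfy
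\begin{equation}
\label{eq:theta}
 \ln\theta+\frac K2\ge0,\qquad
 \ln(1.2\,\theta)+\frac{E-K+\lambda M}{4.8}\ge0.
\end{equation}
Then
\[
 B(F)\le\log_2\Bigl(2+\theta\bigl(6.8+(e^\lambda-1)M\bigr)\Bigr).
\]
\end{lemma}
\begin{proof}
An arbitrarily small increase of $\theta$ makes \eqref{eq:theta} strict. We may
therefore assume that the score belongs to an actual completion. Let $W_z$ be
its leaf distribution on input $z$.

Define a measure $q$ on the leaves. A zero-output leaf is reachable from only
one input $z$, and there we put $q=W_z$. On a one-output leaf put $q=\theta m$,
multiplied by $e^\lambda$ if the leaf is marked. The leaf masses sum to $6.8$, so
the total of $q$ is
\[
 |q|=2+\theta\bigl(6.8+(e^\lambda-1)M\bigr).
\]
Set $d_z=\sum W_z\ln(W_z/q)$, with the sum over leaves. Nonnegativity of the
divergence of the transcript law from $q/|q|$ gives, for every prior,
\begin{equation}
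\label{eq:radius}
 I(XY;T)\le\ln|q|+\sum_z\mu(z)d_z.
\end{equation}

On zero inputs, $d_z=0$. On cross inputs $W_z=w_z$, and on adjacent inputs
$W_z=w_z/1.2$. Hence the averages of $d_z$ over these two classes are the
negatives of the two left sides in \eqref{eq:theta}. At the center,
\eqref{eq:center} gives $W_z=r_0c_0/1.44\le25m/72\le q$, so $d_z\le0$.

Thus the sum in \eqref{eq:radius} is nonpositive for every prior that is
constant on each class. The map $\mu\mapsto b_\mu(F)$ is an infimum of concave
functions and is invariant under the symmetries. Averaging over the symmetry
group therefore gives a maximizing prior of this kind.
\end{proof}

\section{Buzzer continuations}
\label{sec:buzzers}
\subsection{Passage to continuous time}
For a continuously differentiable path $r$, write
$r[t,t']=(r(t')-r(t))/(t'-t)$, and let $r[t,t]$ be the derivative.

\begin{lemma}[Monotone paths]
\label{lem:path}
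Let $r,c:[t_0,t_1]\to\R_{\ge0}^3$ be continuously differentiable and
nondecreasing in each coordinate. Suppose that, for some $\varepsilon>0$, there
are continuous functions
\[
 \Phi(t,t')\in\Sc\bigl(r[t,t'],c(t')\bigr),\qquad
 \Psi(t,t')\in\Sc\bigl(r(t),c[t,t']\bigr)
\]
defined for $t,t'\in[t_0,t_1]$ with $0\le t'-t\le\varepsilon$. Then
\[
 \Sc\bigl(r(t_0),c(t_0)\bigr)+\int_{t_0}^{t_1}\bigl(\Phi(t,t)+\Psi(t,t)\bigr)\,dt
 \subseteq\Sc\bigl(r(t_1),c(t_1)\bigr).
\]
\end{lemma}
\begin{proof}
Traverse a fine partition of $[t_0,t_1]$ from right to left. On a cell $[t,t']$,
Alice splits off $r(t')-r(t)$. In the remaining branch Bob splits off
$c(t')-c(t)$, which leaves $(r(t),c(t))$. The two branches split off contribute
$(t'-t)(\Phi(t,t')+\Psi(t,t'))$. By uniform continuity, the sum of these
contributions converges to the integral. The set on the right is closed.
\end{proof}

\subsection{The inner buzzer}
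For $\delta,g\ge0$ define
\[
 \Theta_\delta(g)=h(g)+\delta\bigl((1+g)\ln(1+g)-g\bigr),\qquad
 \Xi_\delta(g)=(1+\delta)\ln(1+g)-\delta g.
\]

\begin{lemma}
\label{lem:inner}
Let $x,\delta,g\ge0$ satisfy $\delta g\le1$ and $(2x-1)g\le1$. Put $y=(1+x)g$.
Then
\[
 \bigl(h(x)+(1+x)\Theta_\delta(g),\ \ln(1+x)+\Xi_\delta(g),\ 0\bigr)
 \in\Sc\bigl((1,x,\delta),(1,y,0)\bigr).
\]
\end{lemma}
\begin{proof}
For $0\le z\le g$, the states
\[
 \bigl((1,x,0),(1,(1+x)z,0)\bigr),\qquad \bigl((z,zx,1),(0,1,0)\bigr)
\]
are terminal. Both have $r_0c_0/m=xz/(1+z)\le1/2$. Left unmarked, they have
scores
\[
 \bigl(h(x)+(1+x)h(z),\ \ln(1+x)+\ln(1+z),\ 0\bigr),\qquad (h(z),0,0).
\]

Alice first splits off $(1-\delta g)(1,x,0)$, a leaf of the first kind with
$z=g$. Apply Lemma~\ref{lem:path} to the remainder, with
\[
 r(t)=\delta(tg,tgx,1),\qquad c(t)=(1,ty,0),\qquad 0\le t\le1.
\]
Alice's increments give leaves of the first kind and Bob's give leaves of the
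second kind, in both cases with $z=tg$. The state at $t=0$ is terminal and has
score zero. Altogether,
\begin{align*}
 E&=h(x)+(1+x)\Bigl[(1-\delta g)h(g)+2\delta\int_0^gh(z)\,dz\Bigr],\\
 K&=\ln(1+x)+(1-\delta g)\ln(1+g)+\delta\int_0^g\ln(1+z)\,dz.
\end{align*}
Since $h(z)-zh'(z)=\ln(1+z)$, we have
\[
 2\int_0^gh(z)\,dz-gh(g)=\int_0^g\ln(1+z)\,dz=(1+g)\ln(1+g)-g.
\]
Substitution gives the stated score.
\end{proof}

\subsection{The reply to a signal}
Fix parameters $p=(\sigma,\delta,\rho,\gamma)$ with $0\le\rho<\sigma$,
$\delta\ge0$ and $\gamma>0$. For $\rho\le x\le\sigma$, put
\[
 C(x)=\frac{x}{1+\gamma(1+x)},\qquad
 N(x)=(1+x)C(x)-\int_\rho^xC(z)\,dz.
\]
Then $C'>0$ and $N'(x)=(1+x)C'(x)$. With
\[
 L=\frac1\gamma\ln\frac{1+\gamma(1+\sigma)}{1+\gamma(1+\rho)},
\]
direct integration gives
\begin{align*}
 J_1&:=\int_\rho^\sigma C(x)\,dx=\frac{\sigma-\rho-(1+\gamma)L}{\gamma},\\
 J_2&:=\int_\rho^\sigma\ln(1+C(x))\,dx
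      =(1+\sigma)\ln(1+C(\sigma))-(1+\rho)\ln(1+C(\rho))-L,\\
 J_3&:=\int_\rho^\sigma\frac{C(x)}{1+x}\,dx=(1+\gamma)L-\ln\frac{1+\sigma}{1+\rho}.
\end{align*}
Define two constants depending only on $p$:
\begin{equation}
\label{eq:constants}
\begin{aligned}
 E_0&=N(\sigma)\Theta_\delta(\gamma)+J_1\ln(1+\gamma)+J_2+\HH(\rho,\delta),\\
 K_0&=C(\sigma)\Xi_\delta(\gamma)-J_3+\delta\ln(1+\rho/\delta).
\end{aligned}
\end{equation}
For a nonnegative vector $(u,\beta,b)$, set
\[
 a=u-bC(\sigma),\qquad g=\frac{\beta-b\gamma N(\sigma)}{(1+\sigma)a}.
\]
Call the vector \emph{admissible for $p$} if
\begin{equation}
\label{eq:admissible}
 a>0,\qquad g\ge0,\qquad \max\{\delta,2\sigma-1\}\cdot\max\{g,\gamma\}<1.
\end{equation}

\begin{proposition}[Reply formula]
\label{prop:reply}
If $(u,\beta,b)$ is admissible for $p$, then
$\Sc\bigl((1,\sigma,\delta),(u,\beta,b)\bigr)$ contains the triple
$G_p(u,\beta,b)$ with coordinates
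\begin{equation}
\label{eq:G}
\begin{aligned}
 E&=u\,h(\sigma)+(1+\sigma)a\,\Theta_\delta(g)+bE_0,\\
 K&=u\ln(1+\sigma)+a\,\Xi_\delta(g)+bK_0,\\
 M&=b(\sigma-\rho+J_1).
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
Bob splits
\[
 (u,\beta,b)=a\bigl(1,(1+\sigma)g,0\bigr)+b\bigl(C(\sigma),\gamma N(\sigma),1\bigr).
\]
Lemma~\ref{lem:inner} handles the first branch. In the second, remove the factor
$b$ and apply Lemma~\ref{lem:path} to
\[
 r(x)=(1,x,\delta),\qquad c(x)=\bigl(C(x),\gamma N(x),1\bigr),\qquad
 \rho\le x\le\sigma.
\]
We will use the identity
\begin{equation}
\label{eq:curve}
 1+\frac1{C(x)}=(1+\gamma)\Bigl(1+\frac1x\Bigr)\qquad(x>0).
\end{equation}

Alice's increments have direction $(0,1,0)$. They give terminal states with no
cross weight, which we mark. Their score density is $(h(C(x)),0,1+C(x))$. They
satisfy \eqref{eq:center}, because $N(x)\le(1+x)C(x)$ and \eqref{eq:curve} give
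\[
 \frac{\gamma N(x)}{1+C(x)}\le\frac{\gamma x}{1+\gamma}<\frac12.
\]

Bob's difference quotients have third coordinate zero and converge uniformly to
$C'(x)(1,(1+x)\gamma,0)$. The last inequality in \eqref{eq:admissible} is strict,
so Lemma~\ref{lem:inner} applies to all sufficiently short increments. Its score
depends continuously on them, and the resulting density is
\[
 C'(x)\bigl(h(x)+(1+x)\Theta_\delta(\gamma),\ \ln(1+x)+\Xi_\delta(\gamma),\ 0\bigr).
\]

At $x=\rho$, Bob splits $c(\rho)=C(\rho)(1,(1+\rho)\gamma,0)+(0,0,1)$.
Lemma~\ref{lem:inner} again handles the first part. In the second, Alice splits
her vector into $(1,0,0)$ and $(0,\rho,\delta)$. Both resulting states are
terminal and have $c_0=0$. Their total score is
$(\HH(\rho,\delta),\ \delta\ln(1+\rho/\delta),\ 0)$.

Adding these contributions and integrating by parts, we obtain the following
score at $(r(\sigma),c(\sigma))$:
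\begin{align*}
 E&=C(\sigma)h(\sigma)+N(\sigma)\Theta_\delta(\gamma)+\HH(\rho,\delta)
     +\int_\rho^\sigma\bigl[h(C(x))-C(x)h'(x)\bigr]\,dx,\\
 K&=C(\sigma)\ln(1+\sigma)+K_0,\qquad M=\sigma-\rho+J_1.
\end{align*}
By \eqref{eq:curve}, the integrand equals $\ln(1+C(x))+C(x)\ln(1+\gamma)$. The
first coordinate is therefore $C(\sigma)h(\sigma)+E_0$. Multiply by $b$, add the
first branch, and use $a+bC(\sigma)=u$.
\end{proof}

\section{An explicit protocol and its uniform upper bound}
\label{sec:upper}
Table~\ref{tab:data} in Appendix~\ref{app:table} has rows
$\mathrm A0,\ldots,\mathrm A10$ and $\mathrm B0,\ldots,\mathrm B10$. Each row
gives a weight $\alpha$ and parameters $p=(\sigma,\delta,\rho,\gamma)$. We use the
row name as a subscript on these numbers and on $G$. The appendix checks
admissibility for every use of Proposition~\ref{prop:reply} below.

\subsection{The opening}
Starting from $(\sv,\sv)$, Bob splits
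\[
 \sv=\tfrac57\,(1,\ 0.84,\ 0.4)+\tfrac57\,(0.4,\ 0.84,\ 1).
\]
The two branches differ by a reversal of signs. With $c^0=(1,\,0.84,\,0.4)$, it
follows that
\begin{equation}
\label{eq:opening}
 \tfrac{10}7\,\Sc(\sv,c^0)\subseteq\Sc(\sv,\sv).
\end{equation}
At $(\sv,c^0)$, Alice splits
\[
 \sv=0.525\,(1,\ 1,\ 0.056)+r^0,\qquad r^0=(0.475,\ 0.675,\ 0.9706).
\]
In her first branch, Bob splits
\[
 c^0=(0.21,\ 0.14006,\ 0.3921)+0.79\,(1,\ 0.886,\ 0.01).
\]
Apply Proposition~\ref{prop:reply} to the first part with row A0. Apply it to the
second part with row B0 and the players exchanged. The two contributions are
\begin{equation}
\label{eq:first-two}
 0.525\,G_{\mathrm A0}(0.21,\ 0.14006,\ 0.3921),\qquad
 0.41475\,G_{\mathrm B0}(1,\ 1,\ 0.056).
\end{equation}

\subsection{The outer buzzer}
It remains to complete $(r^0,c^0)$. For $1\le k\le10$, put
\[
 r^k=r^{k-1}-\alpha_{\mathrm Ak}\,(1,\sigma_{\mathrm Ak},\delta_{\mathrm Ak}),\qquad
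 c^k=c^{k-1}-\alpha_{\mathrm Bk}\,(\delta_{\mathrm Bk},\sigma_{\mathrm Bk},1).
\]
Thus Alice's signals favor $+$ and Bob's favor $-$. The table gives exactly
\[
 r^{10}=(0,\ 0,\ 0.957675),\qquad c^{10}=(0.98895,\ 0,\ 0).
\]
All intermediate vectors are therefore nonnegative. The last state is terminal
and has score zero.

Apply Lemma~\ref{lem:path} to the straight segment from $(r^k,c^k)$ to
$(r^{k-1},c^{k-1})$. Proposition~\ref{prop:reply} handles Alice's increments.
After exchanging the players and reversing signs, it also handles Bob's. Writing
$\bar r=(r_-,r_0,r_+)$, the segment contributes
\begin{equation}
\label{eq:segments}
 \alpha_{\mathrm Ak}\int_0^1G_{\mathrm Ak}\bigl((1-t)c^k+tc^{k-1}\bigr)\,dt
 \quad\text{and}\quad
 \alpha_{\mathrm Bk}\int_0^1G_{\mathrm Bk}\bigl((1-t)\bar r^k+t\bar r^{k-1}\bigr)\,dt.
\end{equation}

Let $(E,K,M)\in\Sc(\sv,c^0)$ be the sum of the $22$ contributions in
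\eqref{eq:first-two} and \eqref{eq:segments}. Their evaluation in
Appendix~\ref{app:table} gives
\begin{equation}
\label{eq:totals}
 4.38622\le E\le4.38632,\qquad 1.4744\le K\le1.4749,\qquad M\ge0.6.
\end{equation}

\subsection{The bound for all priors}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set
\[
 \theta=e^{-K/1.4},\qquad \Delta=3.4K-E-3.36\ln1.2,\qquad \lambda=\Delta/M.
\]
Here $3.36\ln1.2=0.612600\ldots$. By \eqref{eq:totals},
\[
 \theta>0.348>25/72,\qquad 0<\Delta<0.016,\qquad 0<\lambda<0.027.
\]
By \eqref{eq:opening}, the score $\frac{10}7(E,K,M)$ lies in $\Sc(\sv,\sv)$. It
satisfies both conditions in \eqref{eq:theta} with equality.
Lemma~\ref{lem:radius} gives $B(F)\le\log_2(2+V)$, where
\[
 V=6.8\,\theta\Bigl(1+\frac{(e^\lambda-1)M}{4.76}\Bigr).
\]
In this range $e^\lambda-1\le\lambda+0.51\lambda^2$. The terms linear in $K$
cancel, and we obtain
\begin{align*}
 \ln V&\le\ln6.8-\frac{E+3.36\ln1.2}{4.76}+\frac{0.51\,\Delta^2}{4.76\,M}\\
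 &<1.916923-1.050172+0.000046<0.8668.
\end{align*}
Finally, $2+e^{0.8668}<4.37929<2^{2.1307}$.
\end{proof}

\section{Direct-sum bounds from a correlated prior}
\label{sec:repeated}
\subsection{A coupling inequality}
Let $f$ be a total Boolean function and let $\nu$ be supported on $f^{-1}(1)$.
Define
\[
 \chi_\nu(f)=\min\bigl\{I_\tau(X;Y):\ \supp\tau\subseteq f^{-1}(1),\
 \tau\text{ has the same two marginals as }\nu\bigr\}.
\]

\begin{proposition}
\label{prop:coupling}
For such $f$ and $\nu$, and every $t\ge1$,
\[
 (\ln2)\,b_{\nu^{\otimes t}}(f^{\times t})\ge t\bigl(\mathcal I_\nu(f)+\chi_\nu(f)\bigr).
\]
\end{proposition}
\begin{proof}
Let $XY\sim\mu=\nu^{\otimes t}$, and let $T$ be the transcript of a fully correct
protocol. By the chain rule,
\[
 I(XY;T)=I(X;T\mid Y)+I(Y;T\mid X)+j,\qquad j=I(X;T)+I(Y;T)-I(XY;T).
\]
Internal information is additive for fully correct protocols:
$\mathcal I_{\nu^{\otimes t}}(f^{\times t})=t\,\mathcal I_\nu(f)$
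\cite[Theorem~4.2]{Br}. It remains to prove $j\ge t\chi_\nu(f)$.

Given $T$, draw $X'$ and $Y'$ independently from the conditional laws of $X$ and
$Y$. Let $\tau$ be the law of $X'Y'$. Write $\mu_\ell$ and $\tau_\ell$ for the
laws of $XY$ and $X'Y'$ given $T=\ell$. Transcript probabilities factor as
$\Pr[T=\ell\mid x,y]=r_\ell(x)c_\ell(y)$. For a transcript of positive
probability, put
\[
 \iota_\ell(x,y)=\ln\frac{r_\ell(x)c_\ell(y)}{\Pr[T=\ell]}.
\]
This is a function of $x$ plus a function of $y$, and it is finite on
$\supp\tau_\ell$. Since $\tau_\ell$ and $\mu_\ell$ have the same marginals,
$\Ex_{\tau_\ell}\iota_\ell=\Ex_{\mu_\ell}\iota_\ell=D(\mu_\ell\Vert\mu)$. The
inequality $\ln v\ge1-1/v$ now gives
\[
 D(\tau_\ell\Vert\tau)-D(\mu_\ell\Vert\mu)
 =\Ex_{\tau_\ell}\ln\frac{\tau_\ell}{\tau e^{\iota_\ell}}
 \ge1-\Ex_\tau e^{\iota_\ell}.
\]
Average over $\ell$ and use $\sum_\ell r_\ell(x)c_\ell(y)\le1$. This proves
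$I(X'Y';T)\ge I(XY;T)$. Because $X'$ and $Y'$ are independent given $T$,
\[
 I(X';Y')=I(X';T)+I(Y';T)-I(X'Y';T)\le j.
\]

The pair $X'Y'$ lies in the support rectangle of $T$, on which all $t$ outputs
are one. Thus each pair $(X'_i,Y'_i)$ is supported on $f^{-1}(1)$ and has the
marginals of $\nu$. The coordinates of $X'$ are independent, as are those of
$Y'$. Subadditivity of $H(X'Y')$ gives
\[
 I(X';Y')\ge\sum_iI(X'_i;Y'_i)\ge t\chi_\nu(f).\qedhere
\]
\end{proof}

\subsection{Application to the two-overlapping-rectangles function}
From now on, $\nu$ is uniform on the six cross and adjacent inputs. Both of its
marginals are uniform.

\begin{lemma}
\label{lem:chi}
With $\varphi=(1+\sqrt5)/2$, we have
$\chi_\nu(F)\ge\ln3-\frac53\ln\varphi>0.29659$.
\end{lemma}
\begin{proof}
Give the cross, adjacent and center inputs the weights $1$, $\varphi^{-1}$ and
$\varphi^{-2}$. The seven weights sum to $3\varphi$. Under a law $\tau$ on these
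inputs with uniform marginals, the expected number of players holding $0$ is
$2/3$. Gibbs' inequality gives $H(\tau)\le\ln(3\varphi)+\frac23\ln\varphi$.
Subtract this from $2\ln3$.
\end{proof}

\begin{lemma}
\label{lem:internal}
With $\omega=0.53$, we have
$\mathcal I_\nu(F)\ge2\ln2-\frac23\ln\frac{625}{156}+\frac\omega{12}>0.50519$.
\end{lemma}
\begin{proof}
Root a fully correct protocol at $(\one,\one)$, where $\one=(1,1,1)$. At a leaf,
place the six weights $w$ in a $3\times3$ matrix whose other entries are zero.
Let $P(r,c)$ be the sum of $\HH$ over its three rows and three columns. Then
\[
 H(X\mid Y,T)+H(Y\mid X,T)=\frac16\sum_{\text{leaves}}P(r,c).
\]
Put $\Gamma(a,b)=[a]_+[b]_+-ab$ and $\ell_\pm(v)=v_0\pm(v_+-v_-)/2$. Define
\begin{align*}
 U(r,c)={}&2\ln\tfrac{25}{13}\,(r_+c_++r_-c_-)
   +\ln\tfrac{25}{12}\,\bigl(r_0(c_++c_-)+c_0(r_++r_-)\bigr)\\
 &-\tfrac\omega4(r_+c_-+r_-c_+)
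   -\omega\,\Gamma\bigl(\ell_-(r),\ell_+(c)\bigr)
   -\omega\,\Gamma\bigl(\ell_+(r),\ell_-(c)\bigr).
\end{align*}
The function $\Gamma$ is convex and positively homogeneous in each argument.
Hence $U$ is homogeneous and superadditive in each vector. It is also invariant
under the symmetries of $F$.

We claim that $U\ge P$ at terminal states. By symmetry, scaling and continuity,
there are three cases.
\begin{enumerate}
\item For $r=(1,0,0)$ and $c=(0,0,1)$, both sides vanish.
\item For $r=(0,1,0)$ and $c_+\ge c_-$,
\[
 U\ge\bigl(\ln\tfrac{25}{12}-\tfrac\omega2\bigr)c_+
    +\bigl(\ln\tfrac{25}{12}+\tfrac\omega2\bigr)c_-\ge\HH(c_+,c_-)=P.
\]
The second step is Gibbs' inequality, since
$\frac{12}{25}(e^{\omega/2}+e^{-\omega/2})<0.994$.
\item For $r=(1,x,0)$ and $c=(1,y,0)$, we have $P=h(x)+h(y)$. Here $U\ge P$ is
exactly Lemma~\ref{lem:terminal} in Appendix~\ref{app:terminal}.
\end{enumerate}

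Every pair of coordinate vectors is terminal, so superadditivity gives $U\ge0$ at
all states. Truncate the protocol at a finite depth, apply superadditivity at
every split, and drop the unfinished branches. Letting the depth grow gives
\[
 \sum_{\text{leaves}}P(r,c)\le U(\one,\one)=4\ln\tfrac{625}{156}-\tfrac\omega2.
\]
Since $H(X\mid Y)+H(Y\mid X)=2\ln2$, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repeated}]
Put $\kappa=0.8017$. Proposition~\ref{prop:coupling} and Lemmas~\ref{lem:chi}
and~\ref{lem:internal} show that every fully correct protocol for $F^{\times k}$
reveals at least $k\kappa$ nats under $\nu^{\otimes k}$.

We apply the three-class argument of \cite[Proposition~6.1]{W} in each
coordinate. Let $\mu$ give probability $1/(2+e^\kappa)$ to each zero input and
distribute the remaining mass according to $\nu$. Under $\mu^{\otimes t}$, let
$A_i$ record whether coordinate $i$ is $(+,-)$, $(-,+)$, or a one-input.

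The transcript $T$ of a fully correct protocol determines $A=(A_1,\ldots,A_t)$.
Indeed, each coordinate projection of its rectangle is monochromatic, and the
zero-rectangles of $F$ are singletons. Conditioning on $A$ fixes the zero
coordinates. If $k$ coordinates remain, it leaves a fully correct protocol for
$F^{\times k}$ with prior $\nu^{\otimes k}$. Therefore
\[
 I(XY;T)=H(A)+I(XY;T\mid A)
 \ge t\Bigl(H(A_1)+\frac{\kappa e^\kappa}{2+e^\kappa}\Bigr)=t\ln(2+e^\kappa).
\]
Since $\log_2(2+e^{0.8017})>2.0804$, we have $B(F^{\times t})>2.08\,t$. The other
two assertions follow from \eqref{eq:standard} and Theorem~\ref{thm:upper}.
\end{proof}

\section{Discussion and open problem}
Together with the lower bound of \cite{W}, Theorem~\ref{thm:upper} gives
\[
 2.121266\ldots\le B(F)<2.1307.
\]
The number $\log_2(\Gamma(1/4)^4/(4\pi^2))=2.1299\ldots$, with Euler's gamma
function, is noted in \cite{W} as a numerical curiosity. It is not excluded by
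this interval. We make no optimality claim for our protocol. Finer outer segments
and deeper nesting of Proposition~\ref{prop:reply} are natural refinements.

Determining $B(F)$ remains the main problem. It is also open whether
$B(F^{\times t})=tB(F)$. Theorems~\ref{thm:upper} and~\ref{thm:repeated} show that
$B(F^{\times t})>0.976\,tB(F)$ for every $t$.

\appendix
\section{Protocol parameters and their evaluation}
\label{app:table}
The five parameter columns of Table~\ref{tab:data} are exact. The next two
columns give the constants \eqref{eq:constants}, rounded, as an aid to checking.
The last three give the contributions \eqref{eq:first-two} and
\eqref{eq:segments}, including the factor $\alpha$.

\begin{table}[htbp]
\centering\small
\caption{Parameters and score contributions at the state $(\sv,c^0)$.}
\label{tab:data}
\begin{tabular}{@{}llllllrrrrr@{}}
\toprule
Row&$\alpha$&$\sigma$&$\delta$&$\rho$&$\gamma$&$E_0$&$K_0$&$E$&$K$&$M$\\
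\midrule
A0&0.525&1&0.056&0.30&0.44&1.1853&$0.1405$&0.398260&0.10564&0.1976\\
B0&0.41475&0.886&0.010&0.13&0.535&0.9261&$0.0822$&1.319107&0.43756&0.0224\\
\midrule
A1&0.075&1.03&0.045&0.26&0.415&1.1982&$0.1059$&0.242314&0.07642&0.0294\\
A2&0.070&1.10&0.040&0.24&0.36&1.2741&$0.0632$&0.221909&0.07022&0.0265\\
A3&0.060&1.19&0.035&0.22&0.305&1.3744&$0.0081$&0.187000&0.05973&0.0220\\
A4&0.060&1.29&0.030&0.20&0.25&1.4812&$-0.0618$&0.182807&0.05954&0.0207\\
A5&0.050&1.41&0.025&0.18&0.20&1.6072&$-0.1493$&0.148628&0.04994&0.0160\\
A6&0.050&1.55&0.020&0.15&0.15&1.7370&$-0.2675$&0.144272&0.05071&0.0145\\
A7&0.040&1.74&0.015&0.13&0.11&1.9252&$-0.4169$&0.111338&0.04195&0.0099\\
A8&0.035&1.97&0&0&0.07&2.0745&$-0.6541$&0.092819&0.03844&0.0070\\
A9&0.025&2.30&0&0&0.03&2.2405&$-0.9705$&0.062532&0.02959&0.0033\\
A10&0.010&2.79&0&0&0.01&2.6184&$-1.3930$&0.023486&0.01315&0.0005\\
\midrule
B1&0.060&1.41&0.045&0.25&0.31&1.7300&$-0.0163$&0.203932&0.06050&0.0462\\
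B2&0.055&1.54&0.040&0.23&0.26&1.9010&$-0.0978$&0.184328&0.05537&0.0415\\
B3&0.050&1.68&0.035&0.21&0.21&2.0778&$-0.2005$&0.164733&0.05062&0.0365\\
B4&0.050&1.84&0.030&0.19&0.17&2.2820&$-0.3192$&0.161266&0.05148&0.0344\\
B5&0.040&2.04&0.030&0.19&0.13&2.5394&$-0.4685$&0.126121&0.04253&0.0254\\
B6&0.040&2.26&0.025&0.17&0.09&2.7601&$-0.6769$&0.121873&0.04423&0.0225\\
B7&0.035&2.56&0.020&0.15&0.06&3.0820&$-0.9457$&0.102579&0.04116&0.0164\\
B8&0.030&2.92&0&0&0.04&3.4572&$-1.3023$&0.083558&0.03800&0.0106\\
B9&0.025&3.42&0&0&0.02&3.9721&$-1.7618$&0.065773&0.03489&0.0050\\
B10&0.015&4.00&0&0&0.01&4.6814&$-2.2755$&0.037630&0.02299&0.0009\\
\midrule
Sum&&&&&&&&4.386265&1.47466&0.6092\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Admissibility}
In row A0, $a=0.00143\ldots$ and $0.48<g<0.49$. In row B0, $a=0.9753\ldots$ and
$0.53<g<0.54$.

Along a segment, $a$ is affine in $t$ and $g$ is a ratio of affine functions. It
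therefore suffices to test \eqref{eq:admissible} at the endpoints, where all the
quantities involved are rational. At every endpoint,
\[
 a>0.58,\qquad \beta\ge1.4\,b,\qquad \gamma N(\sigma)<0.42.
\]
In particular $g\ge0$. In all $22$ rows, the product in \eqref{eq:admissible} is
less than $0.62$.

\subsection{Closed forms and rounding}
Put $n=(1+\sigma)a$ and $v=\beta-b\gamma N(\sigma)$. Both are affine along a
segment. The only terms of \eqref{eq:G} that are not affine are
\begin{align*}
 (1+\sigma)a\,\Theta_\delta(g)
 &=(1+\delta)(n+v)\ln(n+v)-\bigl(n+\delta(n+v)\bigr)\ln n-v\ln v-\delta v,\\
 a\,\Xi_\delta(g)
 &=\frac{(1+\delta)\,n\bigl(\ln(n+v)-\ln n\bigr)-\delta v}{1+\sigma}.
\end{align*}
For a nonnegative, nonconstant affine function $z(t)$ and constants $k_0,k_1$,
\[
 \int_0^1(k_0+k_1z)\ln z\,dt
 =\frac{\bigl[k_0(z\ln z-z)+k_1(\tfrac12z^2\ln z-\tfrac14z^2)\bigr]_{z(0)}^{z(1)}}
       {z(1)-z(0)}.
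\]
Every contribution is thus an explicit rational linear combination of $1$ and
logarithms of rational numbers.

For example, row A1 has, to six decimals,
\[
 C(\sigma)=0.559038,\quad J_1=0.290440,\quad J_2=0.243866,\quad
 N(\sigma)=0.844407,\quad E_0=1.198156.
\]
Its segment joins $c^1=(0.9973,\,0.7554,\,0.34)$ to $c^0$. The three terms of $E$
in \eqref{eq:G} have averages $1.40497$, $1.38257$ and $0.44332$, to five
decimals. Their sum is $3.23085$ to the same precision, and the weight $0.075$
gives the entry $0.242314$.

The entries of the last three columns are within $2\cdot10^{-6}$, $10^{-5}$ and
$10^{-4}$ of the exact values, respectively. Adding the $22$ rows with these
allowances gives \eqref{eq:totals}.

\section{The terminal inequality for the internal potential}
\label{app:terminal}
Let $\omega=0.53$ and $\phi(x)=\ln\frac{25}{13}+x\ln\frac{25}{12}-h(x)$.

\begin{lemma}
\label{lem:terminal}
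For all $x,y\ge0$,
\[
 \phi(x)+\phi(y)\ge\omega\bigl[\tfrac12-x\bigr]_+\bigl(y+\tfrac12\bigr)
                  +\omega\bigl[\tfrac12-y\bigr]_+\bigl(x+\tfrac12\bigr).
\]
\end{lemma}
\begin{proof}
For $\zeta\ge0$, put $q=\frac{12}{25}e^{-\zeta}$. Gibbs' inequality
$h(x)\le-\ln(1-q)-x\ln q$ gives
\begin{equation}
\label{eq:gibbs}
 \phi(x)+\zeta x\ge\ln\frac{25-12e^{-\zeta}}{13}.
\end{equation}
Taking $\zeta=0$ shows that $\phi\ge0$. This settles the case $x,y\ge1/2$.

Suppose next that $x,y\le1/2$. We have $\phi(1/2)>0.066$ and $\phi'(1/2)<-0.36$,
and $\phi''(x)=1/(x(1+x))\ge4/3$ on $(0,1/2]$. With $d=1/2-x$, it follows that
\[
 \phi(x)-\omega d\ge0.066-0.17\,d+\tfrac23d^2>0.
\]
The same holds for $y$. Since $x+1/2$ and $y+1/2$ are at most one, this case
follows.

By symmetry, it remains to treat $x\le1/2\le y$. Use \eqref{eq:gibbs} with
$\zeta=\omega(y+1/2)$. It suffices to show that
\[
 \psi(y):=\phi(y)+\ln\frac{25-12e^{-\zeta}}{13}-\frac\zeta2\ge0\qquad(y\ge1/2).
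\]
In this range $q<0.37e^{-y/2}<0.3$. Also $y(1+y)e^{-y/2}\le2/e+16/e^2<3$. Hence
\[
 \psi''(y)=\frac1{y(1+y)}-\frac{\omega^2q}{(1-q)^2}
 >\frac1{y(1+y)}-\frac{e^{-y/2}}3>0.
\]
Direct evaluation gives $\psi(5/4)>0.0053$ and $0<\psi'(5/4)<0.0055$. The tangent
at $5/4$ is therefore positive on $[1/2,\infty)$. By convexity, so is $\psi$.
\end{proof}

\end{document}
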